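\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Tracking the Best Seed Set from Marginal Gains in Drifting Undirected and Tiered Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An advertiser who runs repeated viral marketing campaigns usually cannot see the social network, and the network changes between campaigns. What the advertiser can count is the number of new adopters brought by each seed. These marginal gains are known to suffice for earning a $1-1/e$ fraction of the spread of the best fixed seed set. We show that, for independent cascades on undirected networks, they suffice for following the exactly optimal seed set of every stage. With $N$ users, $K\ge2$ seeds, $T$ stages and a known bound $V$ on the total change of the tie strengths, our algorithm TSB has dynamic regret $\tilde O(K^{2/3}N^3(V+N^2)^{1/3}T^{2/3})$. It needs no knowledge of the topology and no bound on degrees or cascade sizes. For $1\le V\le T$ and $N\ge2K+2$, the rate $V^{1/3}T^{2/3}$ is optimal, even for an advertiser who sees every live tie after each stage. The upper bound extends, with a factor $N^{O(h)}$, to networks that also have one-way ties running downward between $h$ known tiers. TSB does not run in polynomial time. A variant runs in polynomial time given any offline solver, and matches that solver's approximation ratio at the slower rate $V^{1/5}T^{4/5}$. The key fact is that a network model fitted to pairs of seeds has a tangent space that captures all true spreads up to a second-order error.
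\end{abstract}

\section{Introduction}

Influence maximization asks for $K$ seed users whose adoption of a product leads to as many adoptions as possible \cite{kempe}. In viral marketing, a company gives samples to the seeds and relies on their social ties to carry the product further. In the independent cascade model, each tie passes the product on with its own probability, independently of the other ties.

An outside advertiser knows neither the ties nor their probabilities, and both change over time. Bao \emph{et al.}~\cite{bao} formulated this as a bandit problem with very little feedback. In each stage the advertiser places seeds one at a time, and learns only how many new users each seed activates. Their algorithm RSB works for every monotone submodular spread and for arbitrary changes. Its benchmark is $1-1/e$ times the total spread of the best \emph{fixed} seed set.

This benchmark gives up two things. A fixed seed set cannot follow a changing network. The factor $1-1/e$ also allows a constant fraction of the spread to be lost forever, however good a solver the advertiser owns. We ask whether the same feedback is enough to compete with the best seed set of \emph{each stage}, with no approximation factor.

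Treating every seed set as a separate arm achieves this with regret proportional to $\binom NK^{1/3}V^{1/3}T^{2/3}$, where $V$ measures the total change \cite{besbes}. The difficulty is to remove the exponential dependence on $K$. Submodularity alone cannot do so, since beating $1-1/e$ for a general submodular function takes superpolynomially many evaluations \cite{nw}. Known algorithms that use the structure of cascades to reach the exact optimum need to observe individual ties or activation times.

This paper answers the question for undirected independent cascade networks, with $K\ge2$ and a known bound $V$. It also covers \emph{tiered} networks. In these, users belong to $h$ known tiers, such as media accounts, opinion leaders and ordinary users. Ties within a tier are mutual, and ties between tiers point downward. Undirected networks are the case $h=1$, and $h=2$ already contains all maximum coverage instances. For $V\ge1$, and ignoring logarithms, our results are as follows.
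\begin{itemize}
\item The algorithm TSB has regret $N^{O(h)}V^{1/3}T^{2/3}$ against the exact optimum of every stage (Theorem~\ref{th:main}). The exponent of $N$ does not depend on $K$. The changes may react to earlier campaigns. TSB enumerates seed sets, so this is a statistical guarantee.
\item Given any offline $\alpha$-approximation algorithm, a variant of TSB has polynomial overhead and regret $N^{O(h)}V^{1/5}T^{4/5}$ against $\alpha$ times the optimum of every stage (Theorem~\ref{th:oracle}).
\item If $V\le T$ and $N\ge2K+2$, every algorithm has regret $\Omega(V^{1/3}T^{2/3})$ on some undirected network, even when it sees the whole live graph after each stage (Theorem~\ref{th:lower}).
\end{itemize}
In this range, replacing full observation of an undirected network by $K$ counts per stage therefore costs only logarithms and a polynomial in $N$.

Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:model} defines the model. Sec.~\ref{sec:alg} describes TSB and Sec.~\ref{sec:regret} bounds its regret. Sec.~\ref{sec:lower} gives the lower bound, and Sec.~\ref{sec:concl} lists what remains open. Proofs are in the appendices.

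\section{Related Work}\label{sec:related}

\subsection{Influence Maximization with Bandit Feedback}

Wen \emph{et al.}~\cite{wen} and Wang and Chen \cite{wangchen} match an offline solver on stationary networks, but observe the outcome of every tie that a cascade tries. Zhang \emph{et al.}~\cite{zhang} need only the users activated in each diffusion step. Khim \emph{et al.}~\cite{khim} allow adversarial changes, with feedback on ties and a greedy factor for multiple seeds. Olkhovskaya \emph{et al.}~\cite{olk} observe only the degree of a single seed, in two families of random graphs.

Closest to our use of pairs, Vaswani \emph{et al.}~\cite{vaswani} learn the probability that one user reaches another. They maximize a surrogate built from these probabilities, which is guaranteed to be within a factor $K$ of the true objective. We use the same probabilities to fit a cascade model, and lose no factor.

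When only counts are observed, submodular bandit algorithms give the factor $1-1/e$ against a fixed set \cite{streeter,bao,pasteris}. Simchowitz \emph{et al.}~\cite{simchowitz} show that finding the best union of $K$ arbitrarily correlated events can require examining all $\binom NK$ sets. Our result has a stronger benchmark than these algorithms and a narrower model.

\subsection{Bandits with Non-Stationary Rewards}

Besbes \emph{et al.}~\cite{besbes} established the rate $V^{1/3}T^{2/3}$ for finitely many arms, and our lower bound adapts their construction. Chen \emph{et al.}~\cite{chen} obtain this rate for combinatorial bandits in which the triggered base arms are observed. Here that would mean observing ties. Wei and Luo \cite{weiluo} obtain it by a general reduction, starting from an optimistic algorithm with $\sqrt T$ regret in nearly stationary environments. We know of no such algorithm for marginal gains with polynomial dependence on $N$ and $K$, and TSB does not need one.

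\subsection{Sources of the Techniques}

Dughmi \emph{et al.}~\cite{dry} proved that the expected rank of a matroid is concave in the rates at which its elements are sampled. For $h=1$, our identity \eqref{eq:Jint} is the graphic case of their Hessian computation (Claims 4.5 and 4.6 there). We show that the same quadratic form controls the first two derivatives of every spread, and we extend it to tiers by reweighting.

Our model update resembles the Boltzmann machine rule \cite{ackley}, and its analysis is Zinkevich's for moving targets \cite{zinkevich}. The elimination routine follows Lattimore \emph{et al.}~\cite{lsw}. Refining a rough estimate within its tangent space is the idea behind one-step estimators, and was used for stationary bilinear bandits by Jun \emph{et al.}~\cite{jun}.

\section{Problem Model}\label{sec:model}

The users are $\mathcal N=\{1,\dots,N\}$, and $2\le K<N$. Each user $u$ has a known tier $\ell(u)\in\{1,\dots,h\}$. Every unordered pair of users is a possible \emph{tie}. We write it as $e=(u,v)$ with $\ell(u)\le\ell(v)$, and call $s(e)=\ell(v)-\ell(u)$ its \emph{span}. Let $\mathcal E$ be the set of all $M=\binom N2$ ties. A tie of span zero carries influence both ways. Any other tie carries it from $u$ to $v$ only.

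In stage $t$, each tie $e$ is \emph{live} independently with an unknown probability $p_e^t\in[0,1]$. An absent tie has probability zero, so the topology is also unknown and may change. We write $u\to v$ if live ties carry influence from $u$ to $v$. Let $f_t(S)$ be the number of users reached from $S$, including $S$. This is the independent cascade model with equal probabilities in the two directions within a tier. One coin per tie suffices because only attempts from an active user to an inactive one matter.

The agent places distinct seeds $a_t^1,\dots,a_t^K$, which form the set $S_t$. After the $k$th seed it observes only the marginal gain
\[
r_t^k=f_t(\{a_t^1,\dots,a_t^k\})-f_t(\{a_t^1,\dots,a_t^{k-1}\}).
\]

The \emph{strength} of a tie is
\[
w_e^t=\min\{-\ln(1-p_e^t),\,L\},\qquad L=\ln(MT^2).
\]
The vector $p^t$ may depend on everything that happened before stage $t$. We assume that the agent knows $T$ and a number $V$ such that, on every history,
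\begin{equation}\label{eq:budget}
\sum_{t=1}^{T-1}\|w^{t+1}-w^t\|_1\le V .
\end{equation}
If all probabilities are at most $1/2$, the left side is within a factor two of the total change of the probabilities. Creating or deleting a tie always costs at most $L$. We put $\bar V=V+ML$.

Let $OPT_t$ be the largest expected spread of a set of $K$ users under $p^t$.

\begin{definition}
For $0<\alpha\le1$, the dynamic $\alpha$-regret is
\[
Reg_\alpha(T)=\E\sum_{t=1}^T\big(\alpha\,OPT_t-f_t(S_t)\big).
\]
The dynamic regret is $Reg(T)=Reg_1(T)$.
\end{definition}

The dynamic regret is at least the regret against the best fixed set, and hence at least the greedy weak regret of \cite{bao}.

In the upper bounds we may assume that $p_e^t=1-e^{-w_e^t}$, at an additive cost of $3N$. Indeed, the cap $L$ changes each probability by at most $1/(MT^2)$. The capped and uncapped runs can thus be coupled to agree with probability at least $1-1/T$. While they agree, their values of $OPT_t$ differ by at most $N/T^2$, and the sum in the definition always lies in $[-NT,NT]$.

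For any $x\in[0,\infty)^{\mathcal E}$, consider the network in which $e$ is live with probability $1-e^{-x_e}$. Let $\sigma_x(S)$ be the expected spread of $S$ in it, and let $\nabla\sigma_x(S)$ be the gradient with respect to $x$. For $e=(u,v)$, let $\tau_e(x)$ be the probability that $u\to v$. The notation $\tilde O$ hides absolute constants and powers of $\ln(NT)$.

\section{TSB: Two-Speed Bandit Algorithm for Drifting Social Networks}\label{sec:alg}

\begin{table}
\renewcommand{\arraystretch}{1.2}
\caption{Notation}
\centering
\begin{tabular}{|c|p{5.7cm}|}
\hline
$N,\ M,\ h$ & numbers of users, possible ties and tiers\\ \hline
$K,\ T$ & numbers of seeds and stages\\ \hline
$w^t,\ L$ & true strengths in stage $t$, and their cap\\ \hline
$V,\ \bar V$ & variation budget, and $V+ML$\\ \hline
$\sigma_x(S)$ & expected spread of $S$ under strengths $x$\\ \hline
$\tau_e(x)$ & probability that $u\to v$, for $e=(u,v)$\\ \hline
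$\lambda_e$ & weight $M^{-2s(e)}$ of tie $e$\\ \hline
$B,\ R$ & length and number of blocks\\ \hline
$m,\ n$ & probes per block, and in total\\ \hline
$J(x,w)$ & mismatch between two networks\\ \hline
$\Gamma$ & $3K$ if $h=1$, and $4M^{2h-1}$ otherwise\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{Main Idea.} If the agent seeds $u$ first and $v$ second, then $r_t^2=0$ exactly when $u\to v$. We call such a stage a \emph{probe}. TSB keeps a model $x$ of the strengths and compares each probe with a simulation of the model. It strengthens the tie $(u,v)$ if $u$ reaches $v$ only in reality, and weakens it if $u$ reaches $v$ only in the simulation.

Probes waste seeds, so they must be rare. Ignore factors depending on $N$, and let $\rho=(V/T)^{1/3}$ be the loss per stage that we aim for. Only a fraction $\rho$ of the stages can be probes. At this rate we can guarantee only that the model predicts spreads within $\sqrt\rho$, which is not enough.

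However, this error is linear in the unknown vector $w-x$, up to a remainder of order $\rho$. The model therefore provides $M+1$ features in which the true spreads of all $\binom NK$ seed sets are almost linear. A linear bandit learns the coefficients while playing good seed sets.

The two parts run at different speeds. The linear bandit restarts every $\rho^{-2}$ stages, the time in which the network moves by $\rho$ on average. The model is never restarted, and accumulates information over many such blocks.

\noindent\textbf{Algorithm Steps.} Alg.~\ref{alg} divides time into blocks of $B$ stages. Each block begins with $m$ probes. The update of tie $e$ is scaled by $\lambda_e=M^{-2s(e)}$, which equals $1$ in an undirected network. One of the models held during the probes is then frozen as $\hat x$. It defines the features
\begin{equation}\label{eq:features}
\varphi(S)=\tfrac1N\big(\sigma_{\hat x}(S),\nabla\sigma_{\hat x}(S)\big)\in\mathbb R^d,\qquad d=M+1 .
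\end{equation}

The rest of the block is split into phases $q=1,2,\dots$ of lengths
\[
n_q=\lceil4^{q+1}d\Lambda\rceil,\qquad\Lambda=\ln(2N^KB^2).
\]
Phase $q$ has a family $\mathcal A_q$ of surviving seed sets. By the Kiefer--Wolfowitz theorem \cite{kw}, there is a distribution $\pi_q$ on $\mathcal A_q$ with the following property. Put $\Sigma_q=\E_{S\sim\pi_q}[\varphi(S)\varphi(S)^\top]$, and let $\Sigma_q^+$ be its pseudoinverse. Then, for every $S\in\mathcal A_q$, the vector $\varphi(S)$ is in the range of $\Sigma_q$ and
\begin{equation}\label{eq:design}
\varphi(S)^\top\Sigma_q^+\varphi(S)\le d .
\end{equation}
TSB draws its seed sets from $\pi_q$. At the end of the phase it computes
\begin{equation}\label{eq:est}
\hat\mu_q(S)=\frac1{n_q}\sum_{t\in\text{phase }q}\varphi(S)^\top\Sigma_q^+\varphi(S_t)\,\frac{f_t(S_t)}N
\end{equation}
and discards the sets whose estimates are low.

\begin{algorithm}[!t]
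\caption{TSB: Two-Speed Bandit Algorithm}\label{alg}
\begin{algorithmic}[1]
\Require $\mathcal N$, the tiers, $K$, $T$, $V$, integers $1\le m\le B\le T$
\State $R=\lfloor T/B\rfloor$, $n=mR$, $\eta=\sqrt{2L\bar V/n}$, $x=0$
\For{block $j=1,\dots,R$}
 \For{each of the first $m$ stages $t$ of the block}
  \State store a copy of $x$
  \State draw $e=(u,v)$ uniformly from $\mathcal E$
  \State seed $u$, then $v$, then any $K-2$ other users
  \State $Y=1$ if $r_t^2=0$, and $Y=0$ otherwise
  \State simulate a live graph with strengths $x$
  \State $Y'=1$ if $u\to v$ in it, and $Y'=0$ otherwise
  \State $x_e\gets x_e+\eta\lambda_e(Y-Y')$, clipped to $[0,L]$
 \EndFor
 \State draw $\hat x$ uniformly from this block's $m$ copies
 \State define $\varphi$ by \eqref{eq:features}; let $\mathcal A_1$ contain all $K$-sets\label{line:a}
 \For{$q=1,2,\dots$ until the block ends}
  \State in each of $n_q$ stages, draw and seed $S_t\sim\pi_q$
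  \State $\mathcal A_{q+1}=\{S\in\mathcal A_q:\hat\mu_q(S)\ge\max_{\mathcal A_q}\hat\mu_q-2^{1-q}\}$
 \EndFor\label{line:b}
\EndFor
\State seed arbitrarily in the last $T-RB$ stages
\end{algorithmic}
\end{algorithm}

A probe takes $O(N^2)$ operations. Lines \ref{line:a}--\ref{line:b} enumerate seed sets and evaluate spreads exactly, so they are not polynomial. Even with a known network, finding the best seed set is NP-hard for $h=2$ \cite{kempe}.

We therefore also consider a variant, \emph{TSB-O}. It uses an offline solver which, given any $x\in[0,L]^{\mathcal E}$, returns a possibly random $K$-set $\hat S$ with $\E[\sigma_x(\hat S)]\ge\alpha\max_{|S|=K}\sigma_x(S)$. TSB-O replaces lines \ref{line:a}--\ref{line:b} by one call to the solver on $\hat x$, and seeds the returned set until the block ends.

\section{Regret Analysis}\label{sec:regret}

\subsection{Reduction from Dynamic Regret to Pairwise Mismatch}

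The model need not be close to the true strengths. If two users are almost always connected, probes can hardly tell which of them holds a tie to a third user. We use a measure of error that discounts such differences.

\begin{definition}
The mismatch between strengths $x$ and $w$ is
\[
J(x,w)=\sum_{e\in\mathcal E}\lambda_e\,(x_e-w_e)\big(\tau_e(x)-\tau_e(w)\big).
\]
\end{definition}

The mismatch involves only pairs of users, and its terms can be negative. Nevertheless it controls the spread of every seed set. Put
\[
\Gamma=3K\ \text{ if }h=1,\qquad\Gamma=4M^{2h-1}\ \text{ if }h\ge2 .
\]

\begin{theorem}\label{th:structure}
For all $x,w\in[0,\infty)^{\mathcal E}$ we have $J(x,w)\ge0$. For every $S$ with $|S|\le K$,
\begin{gather}
|\sigma_w(S)-\sigma_x(S)|\le N\sqrt{\Gamma J(x,w)},\label{eq:first}\\
|\sigma_w(S)-\sigma_x(S)-\langle\nabla\sigma_x(S),w-x\rangle|\le N\Gamma J(x,w).\label{eq:second}
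\end{gather}
\end{theorem}

The proof is in Appendix~\ref{app:structure}. Inequality \eqref{eq:second} is the source of the optimal rate. It has no square root, and it holds however far $x$ is from $w$.

For block $j$, let $\hat w$ be the true strengths in the probe stage at which the copy $\hat x$ was stored, and put $J_j=J(\hat x,\hat w)$. Let $V_j$ be the part of the sum \eqref{eq:budget} that comes from consecutive stages inside block $j$. Thus $\sum_jV_j\le V$. The next theorem is proved in Appendix~\ref{app:block}.

\begin{theorem}\label{th:block}
The expected regret of TSB over the stages of block $j$ that are not probes is at most
\[
81N\sqrt{d\Lambda B}+2N\sqrt d\,B\log_2(2B)\,\E[\Gamma J_j+V_j].
\]
\end{theorem}

\subsection{Bounding Dynamic Regret}

It remains to bound the mismatch. In expectation, a probe moves the model toward the current network by an amount proportional to $J$. This gives the following bound, proved in Appendix~\ref{app:track}.

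\begin{theorem}\label{th:track}
Both TSB and TSB-O satisfy
\[
\frac1R\sum_{j=1}^R\E[J_j]\le M\sqrt{2L\bar V/n}.
\]
\end{theorem}

Combining Theorems \ref{th:block} and \ref{th:track} yields the main result.

\begin{theorem}\label{th:main}
Consider an independent cascade network with $h$ known tiers, $K\ge2$ seeds and known variation budget $V$, as in Sec.~\ref{sec:model}. Put $\rho=(\bar V/T)^{1/3}$ and $\gamma=M\Gamma^{2/3}\rho$. If $\gamma<1$, TSB with $B=\lceil\rho^{-2}\rceil$ and $m=\lceil\gamma B\rceil$ satisfies
\[
Reg(T)=\tilde O\big(NM\Gamma^{2/3}\,\bar V^{1/3}T^{2/3}\big).
\]
If $\gamma\ge1$, every algorithm satisfies this bound.
\end{theorem}

\begin{corollary}
Under the assumptions of Theorem~\ref{th:main}, the regret on undirected networks is
\[
\tilde O\big(K^{2/3}N^3(V+N^2)^{1/3}T^{2/3}\big).
\]
For $h\ge2$ it is $\tilde O\big(N^{(8h+5)/3}(V+N^2)^{1/3}T^{2/3}\big)$.
\end{corollary}

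The corollary follows by substituting $M$, $\Gamma$ and $\bar V$. Using \eqref{eq:first} in place of \eqref{eq:second} gives the guarantee for the polynomial-time variant.

\begin{theorem}\label{th:oracle}
In the same setting, put $\gamma=(\Gamma M)^{2/5}(\bar V/T)^{1/5}$. If $\gamma<1$, TSB-O with $B=\lceil1/\gamma\rceil$ and $m=1$ satisfies
\[
Reg_\alpha(T)=\tilde O\big(N(\Gamma M)^{2/5}\,\bar V^{1/5}T^{4/5}\big).
\]
It uses $O(N^2)$ operations and at most one solver call per stage. If $\gamma\ge1$, every algorithm satisfies the regret bound.
\end{theorem}

Theorems \ref{th:main} and \ref{th:oracle} are proved in Appendix~\ref{app:main}.

\section{Performance Limits}\label{sec:lower}

Richer feedback cannot improve the exponents of $V$ and $T$ in Theorem~\ref{th:main}. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{th:lower}
Let $N\ge2K+2$ and $1\le V\le T$. Consider any algorithm, which may adapt to marginal gains within a stage and may see the whole live graph after each stage. There is a sequence of undirected networks, fixed in advance and satisfying \eqref{eq:budget}, on which
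\[
Reg(T)\ge\frac1{31}\Big\lfloor\frac N{2K+2}\Big\rfloor V^{1/3}T^{2/3}.
\]
\end{theorem}

For these parameters, the minimax dynamic regret on undirected networks is therefore $V^{1/3}T^{2/3}$, up to logarithms and a polynomial in $N$ whose degree does not depend on $K$.

\section{Conclusion}\label{sec:concl}

In undirected independent cascade networks, and in networks with a bounded number of known tiers, marginal gains suffice to follow the exact optimum with regret polynomial in $N$ and of order $V^{1/3}T^{2/3}$ for $V\ge1$. Rare two-seed probes maintain a rough model, and the tangent space of that model reduces seed selection to a linear problem.

Several questions remain open. We do not treat general directed networks or unknown tiers. TSB needs to know $V$. The powers of $N$ in our upper and lower bounds do not match. Finally, for a stationary network our bound is of order $T^{2/3}$, and we do not know whether $\sqrt T$ is attainable from marginal gains with a polynomial factor.

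\appendices

\section{Proof of Theorem \ref{th:structure}}\label{app:structure}
\begin{IEEEproof}
Put $\Delta=w-x$. For $z\in[0,1]$, let $\E_z$ denote expectation over a live graph $G$ with strengths $x+z\Delta$.

\emph{Derivatives.} For a function $\phi$ of the live graph, let $D_e\phi(G)=\phi(G+e)-\phi(G)$, where $G+e$ is $G$ with $e$ made live. Under strengths $y$, the mean of $\phi$ is $(1-e^{-y_e})\Phi_1+e^{-y_e}\Phi_0$, where $\Phi_1$ and $\Phi_0$ are its means with $e$ live and not live. Its derivative in $y_e$ is $e^{-y_e}(\Phi_1-\Phi_0)$, which is the mean of $D_e\phi$. Hence
\begin{align}
\tfrac{d}{dz}\E_z\phi&=\E_z\sum_e\Delta_eD_e\phi,\label{eq:d1}\\
\tfrac{d^2}{dz^2}\E_z\phi&=\E_z\sum_{e,e'}\Delta_e\Delta_{e'}D_eD_{e'}\phi .\label{eq:d2}
\end{align}
Taking $\phi$ to be the number of users reached from $S$ in \eqref{eq:d1} gives a bound that we use later:
\begin{equation}\label{eq:lip}
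|\sigma_w(S)-\sigma_x(S)|\le N\|w-x\|_1 .
\end{equation}

\emph{Bundles.} Fix $G$. A \emph{cluster} is a connected component of the live ties of span zero. The tier never decreases along a path, so one user reaches another in the same tier exactly when they share a cluster.

Call a tie $(u,v)$ \emph{redundant} if $u\to v$ in $G$. Adding a redundant tie does not change reachability in $G$ or in any supergraph of $G$. Group the other ties into \emph{bundles}, putting two ties together when they join the same two clusters. Ties in one bundle have the same effect on reachability, in $G$ and in every supergraph. They also have a common span $s(b)$ and weight $\lambda_b$. Define
\[
\Delta(b)=\sum_{e\in b}\Delta_e,\qquad Q(G)=\sum_b\Delta(b)^2,
\]
and put $\bar Q=\int_0^1\E_zQ\,dz$.

If $\phi$ depends only on reachability, the sums in \eqref{eq:d1} and \eqref{eq:d2} therefore equal
\begin{equation}\label{eq:bundled}
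\sum_b\Delta(b)D_b\phi\quad\text{and}\quad\sum_{b,b'}\Delta(b)\Delta(b')D_bD_{b'}\phi ,
\end{equation}
where each bundle of $G$ is represented by any one of its ties. There are at most $M$ bundles.

\emph{The mismatch controls $\bar Q$.} Take
\[
\phi(G)=\sum_e\lambda_e\Delta_e\,\mathbf 1[e\text{ is redundant in }G].
\]
Then $J(x,w)=\E_1\phi-\E_0\phi$. Write $b\Rightarrow b'$ if adding a tie of $b$ makes the ties of $b'$ redundant. By \eqref{eq:d1} and \eqref{eq:bundled},
\begin{equation}\label{eq:Jint}
J(x,w)=\int_0^1\E_z\sum_{b\Rightarrow b'}\lambda_{b'}\Delta(b)\Delta(b')\,dz .
\end{equation}

Always $b\Rightarrow b$. We claim that $b\Rightarrow b'$ with $b'\ne b$ forces $s(b')>s(b)$. Take $(u,v)\in b'$ and a simple path from $u$ to $v$ after the addition. It traverses the added tie, say from $u'$ to $v'$. Thus $u\to u'$ and $v'\to v$ in $G$, and
\[
\ell(u)\le\ell(u')\le\ell(v')\le\ell(v).
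\]
So $s(b')\ge s(b)$. In case of equality, $u$ and $u'$ share a cluster, as do $v$ and $v'$. Then $b'=b$, which proves the claim.

If $h=1$, all spans are zero, and \eqref{eq:Jint} says that $J(x,w)=\bar Q$.

In general, put $y_b=\sqrt{\lambda_b}\,|\Delta(b)|$. The terms of \eqref{eq:Jint} with $b'=b$ sum to $\sum_by_b^2$. Each unordered pair of distinct bundles contributes at most one further term. Its absolute value is $\sqrt{\lambda_{b'}/\lambda_b}\,y_by_{b'}\le y_by_{b'}/M$. The sum in \eqref{eq:Jint} is thus at least
\[
\sum_by_b^2-\frac1{2M}\Big(\sum_by_b\Big)^2\ge\frac12\sum_by_b^2\ge\frac{Q}{2M^{2h-2}} .
\]
This proves $J(x,w)\ge0$ and
\begin{equation}\label{eq:QJ}
\bar Q\le2M^{2h-2}J(x,w).
\end{equation}

\emph{$\bar Q$ controls the spread.} Let $F(z)=\sigma_{x+z\Delta}(S)$. The left sides of \eqref{eq:first} and \eqref{eq:second} are at most $\int_0^1|F'|$ and $\int_0^1|F''|$, respectively.

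Let $\phi(G)\in[0,N]$ be the number of users reached from $S$. Then $|D_b\phi|\le N$ and $|D_bD_{b'}\phi|\le2N$. Also $(\sum_b|\Delta(b)|)^2\le MQ$. By \eqref{eq:bundled} and Jensen's inequality,
\[
\int_0^1|F'|\le N\sqrt{M\bar Q},\qquad\int_0^1|F''|\le2NM\bar Q .
\]
Together with \eqref{eq:QJ}, this proves the theorem for $h\ge2$.

For $h=1$ we treat each user $v$ separately, with $\phi=\mathbf 1[S\text{ reaches }v]$. If $\phi(G)=1$, both sums in \eqref{eq:bundled} vanish. Otherwise, let $U$ be the union of the at most $K$ clusters that meet $S$, and let $C_v$ be the cluster of $v$. Write $\Delta(A,A')$ for the sum of $\Delta$ over the ties between disjoint sets $A$ and $A'$.

The first sum in \eqref{eq:bundled} is $\Delta(U,C_v)$. Its absolute value is at most $\sqrt{KQ}$, by the Cauchy--Schwarz inequality.

In the second sum, $D_bD_{b'}\phi=-1$ if both bundles join $U$ to $C_v$. It equals $1$ if one bundle joins $U$ to a cluster $C$ outside $U\cup C_v$ and the other joins $C$ to $C_v$. It is zero in all other cases. The second sum is therefore
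\[
-\Delta(U,C_v)^2+2\sum_C\Delta(U,C)\,\Delta(C,C_v).
\]
We have $\sum_C\Delta(U,C)^2\le KQ$ and $\sum_C\Delta(C,C_v)^2\le Q$. So its absolute value is at most $KQ+2\sqrt K\,Q\le3KQ$.

Summing over $v$ gives $\int_0^1|F'|\le N\sqrt{K\bar Q}$ and $\int_0^1|F''|\le3KN\bar Q$. Since $\bar Q=J(x,w)$, the theorem follows for $h=1$.
\end{IEEEproof}

\section{Proof of Theorem \ref{th:block}}\label{app:block}
\begin{IEEEproof}
Put $\theta=(1,\hat w-\hat x)$ and $\mu(S)=\langle\varphi(S),\theta\rangle$. These are fixed before the first phase starts. Let $\xi=\Gamma J_j+V_j$ and $\beta=\sqrt d\,\xi$. By \eqref{eq:second} and \eqref{eq:lip}, every stage $t$ of the block and every $K$-set $S$ satisfy
\begin{equation}\label{eq:misspec}
|\sigma_{w^t}(S)/N-\mu(S)|\le\xi .
\end{equation}
The number $\xi$ is random, and we use \eqref{eq:misspec} only as a pathwise bound.

\emph{Accuracy of the estimates.} Consider a phase $q$ that is completed within the block. Condition on the history at its start and fix $S\in\mathcal A_q$. Let $c(S')=\varphi(S)^\top\Sigma_q^+\varphi(S')$. By \eqref{eq:design} and the range property of $\Sigma_q$, for $S'\sim\pi_q$ we have
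\[
|c(S')|\le d,\quad\E[c(S')^2]\le d,\quad\E[c(S')\mu(S')]=\mu(S).
\]
The vector $w^t$ is fixed before $S_t$ is drawn. Given the past and $w^t$, each summand of \eqref{eq:est} thus has mean within $\xi\,\E|c(S')|\le\beta$ of $\mu(S)$.

Subtracting these conditional means leaves martingale differences bounded by $2d$, each with conditional variance at most $d$. By Freedman's inequality \cite{freedman}, the average of $n_q$ such differences exceeds $\epsilon$ in absolute value with probability at most
\[
2\exp\Big(-\frac{n_q\epsilon^2}{2d+4d\epsilon/3}\Big).
\]
For $\epsilon=2^{-q}$ this is at most $2e^{-\Lambda}$. There are at most $N^K$ sets and $B$ phases. With probability at least $1-1/B$, therefore,
\begin{equation}\label{eq:good}
|\hat\mu_q(S)-\mu(S)|\le2^{-q}+\beta
\end{equation}
for all completed phases $q$ and all $S\in\mathcal A_q$. Assume this event.

\emph{Quality of the surviving sets.} Let $\mu_q^*$ be the maximum of $\mu$ on $\mathcal A_q$, attained at $S_q^*$. If $S_q^*$ is discarded, the set with the highest estimate survives, and its estimate exceeds that of $S_q^*$ by more than $2^{1-q}$. By \eqref{eq:good}, its value of $\mu$ is at least $\mu_q^*-2\beta$. In either case $\mu_{q+1}^*\ge\mu_q^*-2\beta$.

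Every $S\in\mathcal A_{q+1}$ has $\hat\mu_q(S)\ge\hat\mu_q(S_q^*)-2^{1-q}$. Hence
\[
\mu(S)\ge\mu_q^*-4\cdot2^{-q}-2\beta\ge\mu_1^*-4\cdot2^{-q}-2q\beta .
\]
Using \eqref{eq:misspec} and $\xi\le\beta$, every stage $t$ of a phase $q\ge2$ satisfies
\begin{equation}\label{eq:gap}
\big(OPT_t-\sigma_{w^t}(S_t)\big)/N\le8\cdot2^{-q}+2q\beta .
\end{equation}
This also holds for $q=1$, since the left side is at most $1$.

\emph{Summing over phases.} Let $q^*$ be the last phase started, and note that $n_q\le5\cdot4^qd\Lambda$. If $q^*=1$, the left sides of \eqref{eq:gap} sum to at most $\min\{B,n_1\}\le\sqrt{20d\Lambda B}$.

Otherwise $4^{q^*}d\Lambda\le n_{q^*-1}\le B$, and they sum to at most
\[
80d\Lambda\,2^{q^*}+2q^*\beta B\le80\sqrt{d\Lambda B}+2\beta B\log_2(2B).
\]
Failure of \eqref{eq:good} adds at most $B\cdot(1/B)=1$ to the expectation. Taking expectations and multiplying by $N$ completes the proof.
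\end{IEEEproof}

\section{Proof of Theorem \ref{th:track}}\label{app:track}
\begin{IEEEproof}
Number the probes $i=1,\dots,n$ across all blocks. Let $x^{(i)}$ be the model before probe $i$, and let $w^{(i)}$ be the true strengths in that stage. Let $g_i$ be the vector with entry $\lambda_e(Y'-Y)$ at the probed tie $e$ and zeros elsewhere. Then $\|g_i\|_2\le1$, and $x^{(i+1)}$ is the projection of $x^{(i)}-\eta g_i$ onto $[0,L]^{\mathcal E}$.

Condition on the past and on $w^{(i)}$. The tie $e$ is uniform. Given $e$, the means of $Y$ and $Y'$ are $\tau_e(w^{(i)})$ and $\tau_e(x^{(i)})$. Therefore
\[
\E\langle g_i,x^{(i)}-w^{(i)}\rangle=\tfrac1M\,\E\,J(x^{(i)},w^{(i)}).
\]
Projection does not increase the distance to $w^{(i)}$, so
\begin{multline*}
\|x^{(i+1)}-w^{(i)}\|_2^2\le\|x^{(i)}-w^{(i)}\|_2^2\\
-2\eta\langle g_i,x^{(i)}-w^{(i)}\rangle+\eta^2 .
\end{multline*}
All coordinates lie in $[0,L]$, so for $i<n$,
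\begin{multline*}
\|x^{(i+1)}-w^{(i+1)}\|_2^2\le\|x^{(i+1)}-w^{(i)}\|_2^2\\
+2L\|w^{(i+1)}-w^{(i)}\|_1 .
\end{multline*}
The initial squared distance is at most $ML^2$. Summing these inequalities and using \eqref{eq:budget} gives
\[
\frac{2\eta}M\sum_{i=1}^n\E\,J(x^{(i)},w^{(i)})\le ML^2+2LV+\eta^2n\le4L\bar V .
\]
The average of the $n$ expected mismatches is thus at most $2ML\bar V/(\eta n)=M\sqrt{2L\bar V/n}$. Each block draws $\hat x$ uniformly from its $m$ probes, so this average equals $\frac1R\sum_j\E[J_j]$.
\end{IEEEproof}

\section{Proofs of Theorems \ref{th:main} and \ref{th:oracle}}\label{app:main}

Both theorems claim a bound $\tilde O(N\gamma T)$. Regret never exceeds $NT$, so we assume $\gamma<1$. Note that $\bar V\ge1$ and $K<N\le M$. In both cases $1\le m\le B\le T$, and hence $T/2\le RB\le T$. The cap on strengths, the probes and the last $T-RB$ stages together cost at most $N(3+n+B)$.

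\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
Sum Theorem~\ref{th:block} over the blocks and apply Theorem~\ref{th:track}:
\begin{multline*}
\frac{Reg(T)}N\le3+n+B+81T\sqrt{d\Lambda/B}\\
+2\sqrt d\,\log_2(2B)\Big(\Gamma MT\sqrt{2L\bar V/n}+BV\Big).
\end{multline*}
We have $\rho<1$, $\rho^{-2}\le B\le2\rho^{-2}$ and $\gamma B\ge1$. It follows that $\gamma T/2\le n\le2\gamma T$. Since $\bar V=\rho^3T$, each of $1$, $B$ and $BV$ is at most $B\bar V\le2\rho T$. Next,
\[
T\sqrt{d\Lambda/B}\le\rho T\sqrt{d\Lambda}=\tilde O(\rho T\sqrt{MK})=\tilde O(\gamma T).
\]
Finally,
\[
\sqrt d\,\Gamma MT\sqrt{2L\bar V/n}\le2\sqrt{dL}\,\Gamma MT\sqrt{\rho^3/\gamma},
\]
and the right side equals $2\sqrt{dL/M}\,\gamma T$. Every term is therefore $\tilde O(\gamma T)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:oracle}]
By \eqref{eq:first} and \eqref{eq:lip}, every stage $t$ of block $j$ and every $K$-set $S$ satisfy
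\[
|\sigma_{w^t}(S)-\sigma_{\hat x}(S)|\le N\big(\sqrt{\Gamma J_j}+V_j\big).
\]
By the guarantee of the solver, each stage of the block that is not a probe has expected $\alpha$-regret at most $2N\,\E[\sqrt{\Gamma J_j}+V_j]$. Jensen's inequality and Theorem~\ref{th:track} give
\begin{multline*}
\frac{Reg_\alpha(T)}N\le3+n+B+2BV\\
+2T\sqrt{\Gamma M}\,(2L\bar V/n)^{1/4}.
\end{multline*}
Here $1/\gamma\le B\le2/\gamma$ and $\gamma T/4\le n\le\gamma T$. Since $\gamma^5=(\Gamma M)^2\bar V/T$, we have $B\bar V\le2\gamma T$, and the last term is at most $2(8L)^{1/4}\gamma T$. The running time is that of one simulation and one solver call per block.
\end{IEEEproof}

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}
\begin{IEEEproof}
Form $2K+2$ groups of $g=\lfloor N/(2K+2)\rfloor$ users, and leave the remaining users isolated. Ties inside a group have probability one. Match the groups into $K+1$ \emph{couples}, and join the two groups of each couple by a single tie. Call two of the couples \emph{special}. The ties of the other $K-1$ couples have probability $1/2$.

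Put $B=\lceil(T/V)^{2/3}\rceil$ and $\epsilon=1/(8\sqrt B)$. Divide time into blocks of $B$ stages, the last possibly shorter. In each block, an independent fair coin makes one special couple \emph{strong}, with probability $1/2$ on its tie. The other is \emph{weak}, with probability $1/2-\epsilon$.

There are at most $T/B$ changes. Each alters two strengths by $\ln(1+2\epsilon)\le2\epsilon$. The total variation is at most $4\epsilon T/B\le V$.

Seeding every couple except the weak one shows that $OPT_t\ge3gK/2$. Condition on the network and on the agent's observations so far. The first seed placed in a couple during a stage has expected gain $3g/2$, or $(3/2-\epsilon)g$ if the couple is weak. Any other seed gains at most $g$. The expected regret of the stage is thus at least the expected sum of the nonnegative shortfalls of these conditional gains from $3g/2$.

Let $A_t$ be the event that the agent seeds a special couple in stage $t$ and that the first one it seeds is strong. Outside $A_t$, some shortfall is at least $\epsilon g$. This is clear if the weak couple is seeded. If no special couple is seeded, only $K-1$ couples are available, so some seed gains at most $g$.

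The choice of the first special couple depends only on the agent's randomness, the earlier live graphs and the non-special ties of stage $t$. Compare the laws of these data under the two values of the current coin. Each earlier stage of the block contributes relative entropy
\[
\epsilon\ln\frac{1/2+\epsilon}{1/2-\epsilon}\le8\epsilon^2,
\]
and nothing else contributes. The total is at most $8\epsilon^2B=1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Hence $\Pr(A_t)\le5/8$.

Since $B\le2(T/V)^{2/3}$, the regret averaged over the coins is at least
\[
\tfrac38\,\epsilon gT\ge\frac{3g}{64\sqrt2}\,V^{1/3}T^{2/3}\ge\frac g{31}\,V^{1/3}T^{2/3}.
\]
Some fixed outcome of the coins attains this bound.
\end{IEEEproof}

\end{document}
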